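\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\qed}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Exponential Lower Bounds for Projected Gradient\\ in Leontief Fisher Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao and Kroer showed that projected gradient (PG), with or without linesearch, converges linearly on convex programs for Fisher market equilibrium. Their rates involve a Hoffman constant, which leaves open whether better stepsizes can make PG a polynomial-time method. We prove two exponential lower bounds for Leontief utilities. First, we construct a market with $7d+1$ goods, unequal supplies and data of polynomial bit length that is hard for \emph{every} sequence of nonnegative stepsizes. For $2^d$ iterations from uniform prices, the objective gap exceeds a tenth of the total budget, and a good that earns at least $99\%$ of the equilibrium revenue earns less than $1\%$. The stepsizes may be chosen with full knowledge of the market, may increase the objective, and may be combined with heavy-ball momentum in $[0,1]$. Second, for unit supplies, the normalization used by Gao and Kroer, we construct a market with $7d+2$ goods that is hard for every stepsize sequence that never increases the objective. For $2^d$ iterations from uniform prices, the relative price error is at least $0.49$. Both results follow from one observation: the projection can force prices to rise in an order of priority, and complementary demands turn this order into a counter.
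\end{abstract}

\section{Introduction}

In a Fisher market, buyers with fixed budgets compete for divisible goods, and an equilibrium is a set of prices at which their demands clear the market. Leontief utilities describe buyers who need the goods in fixed proportions, such as computing jobs that use processors, memory and bandwidth together. Gao and Kroer \cite{gk} proposed to compute equilibria of large markets by projected gradient (PG). They proved linear convergence, extended the proof to a linesearch that lets the stepsize grow, and reported that this linesearch solves their random Leontief instances within tens of iterations. We ask how much any choice of stepsizes can achieve in the worst case.

\paragraph{Market equilibrium.} There are $n$ buyers and $m$ goods. Good $j$ has supply $s_j>0$. Buyer $i$ has budget $B_i>0$ and utility $u_i(x_i)=\min_j x_{ij}/a_{ij}$. In all our markets, $a_{ij}>0$ and the budgets sum to $1$. By duality for the Eisenberg--Gale program \cite{eis}, the equilibrium prices $p^*$ are the optimal solutions of
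\begin{equation}\label{eq:dual}
f^*=\min_{p\in\cP} f(p)=-\sum_i B_i\log\langle a_i,p\rangle,\qquad \cP=\{p\in\RR^m_+:\langle s,p\rangle=1\}.
\end{equation}
For unit supplies this is the program of \cite[\S5]{gk}. The general case follows by passing to the \emph{revenues} $\pi_j=s_jp_j$. This change of units preserves equilibria but changes the iterates of PG, so we treat general and unit supplies separately.

To obtain a smooth objective, \cite{gk} modifies the $i$-th logarithm below a threshold, which in our units is $B_i\max_j a_{ij}/s_j$. In our markets, $\langle a_i,p\rangle$ is at least this threshold on all of $\cP$. Our results therefore apply to the modified objective as well.

\paragraph{First-order methods.} We consider the iteration
\begin{equation}\label{eq:pg}
p^{t+1}=\Pi_\cP\big(p^t+\beta_t(p^t-p^{t-1})-\gamma_t\nabla f(p^t)\big),\qquad p^{-1}=p^0,
\end{equation}
with stepsizes $\gamma_t\ge0$ and heavy-ball momentum $\beta_t\in[0,1]$ \cite{polyak}. PG is the case $\beta_t=0$.

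Problem \eqref{eq:dual} minimizes a function $h(Ap)$ over a polytope, with $h$ smooth and strongly convex on the relevant set. On this class, PG converges linearly at a rate governed by a Hoffman constant \cite[Theorems 2, 4 and 8]{gk}; see also \cite{hoffman,lt,kns}. For rational data, the resulting iteration bound for \eqref{eq:dual} is at most exponential in a polynomial of the input length. Poor conditioning alone does not show that so many iterations are needed. Gradient descent minimizes an unconstrained strongly convex quadratic in $m$ steps if the stepsizes are the inverse eigenvalues. PG minimizes a linear function over a polytope in one sufficiently long step.

Occasional long steps also accelerate gradient descent on general smooth convex functions \cite{grimmer,ap}. Recent lower bounds limit this acceleration for predetermined schedules \cite{tsai,ma,jeong}. Those bounds are polynomial in the inverse accuracy, and the hard function may depend on the schedule. Oracle lower bounds \cite{ny} cover adaptive methods, but at a fixed accuracy they cannot be exponential in the dimension, because of cutting-plane methods. For objectives with several widely separated scales, Kelner et al.\ \cite{bsls} show that constant stepsizes and exact linesearch are slow while a recursive schedule is much faster. They also prove an oracle lower bound. For Leontief markets, Cheung, Cole and Devanur \cite{ccd} give an $O(1/\epsilon)$ upper bound and an $\Omega(1/\sqrt\epsilon)$ lower bound for multiplicative t\^atonnement.

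Our results are closer in form to the exponential examples for pivoting methods: the simplex method \cite{km}, complementary pivoting \cite{murty,fathi} and Wolfe's method \cite{dhr}. In particular, Bach et al.\ \cite{bdhm} give a convex \emph{maximization} problem that is hard for the active-set method under every pivot rule. We borrow the idea of recursive doubling from this literature, and that of separated time scales from \cite{bsls}. The additional difficulty is that PG need not follow edges. A single step can change every coordinate and cross the whole feasible set.

\medskip\noindent\textbf{Summary of contributions.} In \S\ref{sec:rule} we define a priority rule and show that a sequence obeying it needs exponentially many steps to move its first coordinate (Theorem \ref{thm:rule}). In \S\ref{sec:general} we build a market, with supplies of exponentially different sizes, on which \eqref{eq:pg} obeys this rule for all $\gamma_t\ge0$ and $\beta_t\in[0,1]$. From uniform prices, even constant accuracy then requires $2^{\Omega(m)}$ iterations (Theorem \ref{thm:general}). To our knowledge, this is the first exponential lower bound for PG on polynomial-size instances of the class in \cite{gk} that places no condition on the nonnegative stepsizes.

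In \S\ref{sec:unit} we treat unit supplies, assuming that the objective never increases. From uniform prices, constant relative price accuracy again requires $2^{\Omega(m)}$ iterations (Theorem \ref{thm:unit}). Hence no descent linesearch can improve the worst-case rate for Leontief markets in \cite{gk} beyond $1-2^{-\Omega(m)}$ (Corollary \ref{cor:rate}). The proofs are in the Appendix.

\medskip\noindent\textbf{Notation.} We write $[N]=\{1,\dots,N\}$ and $(z)_+=\max\{z,0\}$. The Euclidean projection onto $\cP$ is $\Pi_\cP$, and logarithms are natural. \emph{Uniform prices} are the point of $\cP$ whose coordinates are all equal. \emph{Step} $t$ leads from time $t$ to time $t+1$. Throughout, $d\ge1$ is an integer and
\[
N=7d,\quad M=100N,\quad \varepsilon=\frac1{100N},\quad \Lambda=10^6\,4^dN^2,\quad \omega=\frac{100}{\Lambda},\quad \tau=2\cdot4^d\omega=\frac1{5000N^2}.
\]

\section{Slow convergence under a priority rule}\label{sec:rule}

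Both markets contain goods $1,\dots,N$ whose rescaled prices form a vector $y\in\RR^N_+$. A good with a larger index responds much more strongly to a given stepsize, and we call it \emph{faster}. We divide these goods into $d$ \emph{stages} of seven, and write $(k,i)$ for the index $7(k-1)+i$.

Each stage sends a \emph{signal} to the next one:
\[
\sigma_0=0,\qquad \sigma_k=M\,(y_{k,1}+y_{k,4}+y_{k,7}).
\]
The \emph{load} of a good is the linear form
\begin{equation}\label{eq:load}
\ell_{k,i}(y)=\begin{cases} y_{k,i}+\sigma_{k-1}+M y_{k,i-1}&\text{if } i\in\{4,7\},\\ y_{k,i}+\sigma_{k-1}&\text{otherwise.}\end{cases}
\end{equation}
Given an offset $\kappa\ge1$, the \emph{pressure} on good $v\in[N]$ is
\[
\rho_v=\frac{g_v}{\kappa+\ell_v(y)}\in(0,2],\qquad\text{where } g_v=1+\frac vN .
\]
In the markets, $\kappa+\ell_v$ will be the cost of one unit of utility to the $v$-th buyer. The pressure measures this buyer's demand for good $v$. It falls when $v$ or one of its slower complements becomes expensive.

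Consider a sequence $y^{-1},y^0,\dots,y^T\in\RR^N_+$ with arbitrary offsets $\kappa^t\ge1$. We say that step $t\in\{0,\dots,T-1\}$ \emph{pushes} $v$ if
\[
y_v^{t+1}-y_v^t>(y_v^t-y_v^{t-1})_++\omega .
\]
Thus a push is an increase that momentum and a small drift cannot explain. Step $t$ obeys the \emph{priority rule} if the following hold for every $v$ that it pushes.
\begin{itemize}
\item[(P1)] $\rho^t_v\ge1/10$.
\item[(P2)] $\rho^t_w\le\rho^t_v+\varepsilon$ for all $w>v$.
\item[(P3)] $y_w^{t+1}=0$ for all $w>v$ with $\rho_w^t\le1/10$.
\end{itemize}
The rule leaves much freedom. A step may push many goods, by any amounts, and any coordinate may fall at any time.

\begin{theorem}\label{thm:rule}
Let $T\le2^d$ and $y^0_v\le\omega$ for all $v$. If every step obeys the priority rule, then no step pushes good $1$, and $y_1^t\le\tau$ for all $0\le t\le T$.
\end{theorem}

The idea is as follows. Suppose that stage $k$ starts at zero. The weights $g_v$ increase with $v$, so (P2) forces its goods to receive their first pushes in the order $7,6,\dots,1$. Good $7$ turns the signal $\sigma_k$ on. Good $6$ removes the pressure on good $7$, and by (P3) the push of good $5$ turns the signal off. Goods $4$, $3$ and $2$ repeat this pattern. Each time the signal is on, stage $k+1$ is erased. Each time it is off, stage $k+1$ must be rebuilt before the signal can be turned on again. So building one stage requires building the next one twice.

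\section{Leontief utilities with general supplies}\label{sec:general}

The first market has $m=N+1$ goods, with supplies $s_j=\Lambda^{Nj}$. Recall that $\pi_j=s_jp_j$, and put $y_v=\Lambda^{v-1}\pi_v$ for $v\in[N]$. There are $N+2$ buyers. We specify each vector $a_i$ through the linear form $\langle a_i,p\rangle$:
\[
\begin{array}{lll}
\text{buyer } i & \langle a_i,p\rangle & B_i\\[2pt]\hline\\[-9pt]
v\in[N] & \sum_j\pi_j+\ell_v(y) & g_v\Lambda^{1-v}/4\\[3pt]
N+1 & \sum_j\pi_j+\pi_m & 1/10\\[3pt]
N+2 & \sum_j\pi_j & 1-\sum_{i\le N+1}B_i
\end{array}
\]
The first $N$ budgets sum to less than $0.3$, so the last budget is positive. On $\cP$ we have $\sum_j\pi_j=1$, and the offset is $\kappa=1$. The largest coefficient of $\ell_v$, as a form in $\pi$, is $\Lambda^{v-1}$. It follows that $B_i\max_ja_{ij}/s_j\le1\le\langle a_i,p\rangle$ on $\cP$ for every buyer.

A step that is long enough to push $v$ is extremely long for every faster good. If a faster good had noticeably more pressure than $v$, the step would give it more revenue than the market contains. This yields (P2). Good $m$ is the fastest of all and is always in moderate demand. It takes the revenue of the goods under low pressure, which yields (P1) and (P3).

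\begin{lemma}\label{lem:general}
In this market, every step of \eqref{eq:pg} with $\gamma_t\ge0$ and $\beta_t\in[0,1]$ obeys the priority rule.
\end{lemma}

Together with Theorem \ref{thm:rule}, this gives our main result.

\begin{theorem}\label{thm:general}
For every $d\ge1$ there is a Leontief market with $7d+1$ goods, $7d+2$ buyers, unequal supplies and total budget $1$, whose data are rationals of $O(d^3)$ bits each, with the following property. Let $p^0$ be uniform, and let $p^t$ be generated by \eqref{eq:pg} with any $\gamma_t\ge0$ and $\beta_t\in[0,1]$. Then, for all $t\le2^d$ and all equilibrium prices $p^*$,
\[
f(p^t)-f^*>\frac1{10},\qquad s_1p_1^t<0.01,\qquad s_1p_1^*\ge0.99 .
\]
\end{theorem}

\noindent\textbf{Remark.} The market is fixed before the stepsizes are chosen. The theorem therefore covers every rule for selecting $\gamma_t\ge0$ in \eqref{eq:pg}, including nonmonotone linesearches, long-step schedules, random stepsizes and rules that know $p^*$. In terms of revenues, it is a lower bound for PG on a unit-supply market in a fixed diagonal metric.

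\section{Leontief utilities with unit supplies}\label{sec:unit}

With unit supplies, the projection shifts all positive prices by the same amount. A step that greatly overprices a fast good, followed by a step that releases this price, can then raise all slower prices at once. We exclude such excursions by assuming that $f(p^{t+1})\le f(p^t)$ for all $t$. The constant stepsize of \cite{gk} has this property. So does their linesearch, for every choice of its parameters.

Uniform prices have a high objective value, so descent says little at first. We therefore add two almost identical goods, named $+$ and $-$, whose prices must eventually separate. The first step long enough to separate them will erase all other prices and land at a low objective value.

The goods are $+,-,1,\dots,N$, each with supply $1$. Let
\[
\Gamma=\Lambda^{4N},\qquad \eta=\Gamma^{-N-1},\qquad y_v=\Gamma^vp_v,\qquad L(p)=p_-+\frac12\sum_{v\in[N]}\Lambda^{-v}y_v .
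\]
The buyers are as follows:
\[
\begin{array}{lll}
\text{buyer } i & \langle a_i,p\rangle & B_i\\[2pt]\hline\\[-9pt]
v\in[N] & 41\sum_jp_j-40p_++\ell_v(y) & \eta\, g_v\Lambda^{-v}\\[3pt]
N+1 & \sum_jp_j-4\eta L(p) & 1/4\\[3pt]
N+2 & \sum_jp_j & 1-\sum_{i\le N+1}B_i
\end{array}
\]
On $\cP$ the offset is $\kappa=41-40p_+\in[1,41]$. The coefficients of $L$ are at most $\Gamma^N$, so those of $a_{N+1}$ lie in $[1-4/\Gamma,1]$. For $v\in[N]$ we have $B_v\|a_v\|_\infty\le\eta(41+\Gamma^N)\le1$. Hence $B_i\|a_i\|_\infty\le\langle a_i,p\rangle$ on $\cP$ for every buyer.

Run PG from uniform prices. Let $t_0$ be the first $t<2^d$ with $\eta\gamma_t\ge1/\Lambda$, and let $t_0=2^d$ if there is none.

\begin{lemma}\label{lem:reset}
We have $p_+^t\le0.505$ for all $t\le t_0$. If $t_0<2^d$, then $y^{t_0+1}=0$ and $f(p^{t_0+1})\le2\eta$.
\end{lemma}

After step $t_0$, descent confines the iterates to a sublevel set. There, the prices of the fast goods are too small to disturb the slower ones.

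\begin{lemma}\label{lem:unit}
Every $p\in\cP$ with $f(p)\le2\eta$ satisfies $\|y\|_\infty\le\Lambda^{3N}$ and $p_++p_-\ge0.999$. Every PG step between two such points obeys the priority rule.
\end{lemma}

Applying Theorem \ref{thm:rule} from time $t_0+1$ gives the second lower bound.

\begin{theorem}\label{thm:unit}
For every $d\ge1$ there is a Leontief market with $7d+2$ goods, $7d+2$ buyers, unit supplies and total budget $1$, whose data are rationals of $O(d^3)$ bits each, with the following property. Let $p^0$ be uniform, and let $p^t$ be generated by PG with any $\gamma_t\ge0$ such that $f(p^{t+1})\le f(p^t)$ for all $t$. Then, for all $t\le2^d$ and all equilibrium prices $p^*$, some good $j$ with $p^*_j>0$ has $p_j^t\le0.51\,p^*_j$. Moreover, $f(p^0)-f^*\le1$, and $f(p^t)-f^*\ge\eta/(40\Lambda)=2^{-O(d^3)}$ for all $t\le2^d$.
\end{theorem}

Taking $t=2^d$ bounds the linear rate.

\begin{corollary}\label{cor:rate}
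In the setting of Theorem \ref{thm:unit}, suppose that $\nu\in(0,1)$ and $f(p^t)-f^*\le(1-\nu)^t(f(p^0)-f^*)$ for all $t$. Then $\nu=O(d^3\,2^{-d})$.
\end{corollary}

\section{Conclusions}

We showed that the exponential constants in the convergence guarantees of \cite{gk} are unavoidable for PG on Leontief markets. With general supplies, no nonnegative stepsizes remove them, even with heavy-ball momentum in $[0,1]$. With unit supplies, no descent stepsizes remove them. These are lower bounds for iteration \eqref{eq:pg}. They do not apply to methods that rescale coordinates adaptively, average iterates, or evaluate gradients at extrapolated points. We leave open whether the descent assumption can be dropped for unit supplies, and whether similar bounds hold for linear or quasilinear utilities. Our construction relies on complementary demands.

\appendix

\section{Preliminaries}

By the KKT conditions, $\Pi_\cP(z)$ has coordinates $(z_j-\theta s_j)_+$ for some $\theta\in\RR$. Adding a multiple of $s$ to $z$ only changes $\theta$. So in \eqref{eq:pg} we may replace $f$ by any smooth function that agrees with it on $\cP$.

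The first $N$ buyers of both markets enter the objective through
\[
H(y,\kappa)=\sum_{v\in[N]}\Lambda^{-v}g_v\log(\kappa+\ell_v(y)).
\]

\begin{lemma}\label{lem:H}
For $y\ge0$ and $\kappa\ge1$, we have $\partial H/\partial y_v=\Lambda^{-v}(\rho_v+b_v)$ with $0\le b_v\le\varepsilon/20$. Also, $0\le\partial H/\partial\kappa\le4/\Lambda$.
\end{lemma}
\textit{Proof.} Apart from $\ell_v$, the variable $y_v$ occurs in at most seven loads $\ell_w$. Each of them has $w>v$ and contains $y_v$ with coefficient $M$. Since $\rho_w\le2$,
\[
0\le b_v=\sum_{w>v}\Lambda^{v-w}\rho_w\frac{\partial\ell_w}{\partial y_v}\le\frac{14M}\Lambda\le\frac\varepsilon{20}.
\]
Finally, $\partial H/\partial\kappa=\sum_v\Lambda^{-v}\rho_v\in[0,4/\Lambda]$. \qed

\medskip
The next two lemmas concern a sequence as in \S\ref{sec:rule}, with $T\le2^d$.

\begin{lemma}\label{lem:drift}
Let $0\le t'\le t\le T$. If $y_v^{t'}\le\omega$ and no step in $[t',t)$ pushes $v$, then $y_v^t\le\tau$.
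\end{lemma}
\textit{Proof.} Since $y_v^{t'-1}\ge0$, we have $y_v^{t'}-y_v^{t'-1}\le\omega$. By induction, the subsequent increments up to time $t$ are at most $2\omega,3\omega,\dots$. Hence $y_v^t\le\omega(T+1)(T+2)/2\le2\cdot4^d\omega=\tau$. \qed

\begin{lemma}\label{lem:compare}
Suppose that step $t$ obeys the priority rule and pushes $v$. Then, for every $w>v$:
\begin{itemize}
\item[(a)] $\ell_w(y^t)\ge\ell_v(y^t)+1/(3N)$;
\item[(b)] if $\ell_w(y^t)\ge25$, then $y_w^{t+1}=0$.
\end{itemize}
\end{lemma}
\textit{Proof.} By (P1) and (P2), $\rho_w\le(1+10\varepsilon)\rho_v$. Also, $g_w/g_v\ge1+1/(2N)$. Therefore
\[
\frac{\kappa+\ell_w}{\kappa+\ell_v}=\frac{g_w}{g_v}\cdot\frac{\rho_v}{\rho_w}\ge\frac{1+1/(2N)}{1+1/(10N)}\ge1+\frac1{3N}.
\]
Since $\kappa+\ell_v\ge1$, this proves (a). If $\ell_w\ge25$, then $\rho_w\le2/26<1/10$, and (b) follows from (P3). \qed

\subsection{Proof of Theorem \ref{thm:rule}}

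We use the relations
\begin{equation}\label{eq:numbers}
\frac1{3N}-3M\tau\ge\frac1{4N}>\tau,\qquad \frac M{4N}=25 .
\end{equation}
Call an interval of steps $[t',t'']$ a \emph{run} of stage $k$ if $y_{k,i}^{t'}\le\omega$ for all $i\in[7]$ and step $t''$ pushes $(k,1)$. We show that every run has at least seven steps, and that every run of a stage $k<d$ contains two disjoint runs of stage $k+1$.

Fix a run $[t',t'']$ of stage $k$. Let $t_i$ be the first step at or after $t'$ that pushes $(k,i)$, if there is one. By definition, $t_1$ exists and $t_1\le t''$.

\paragraph{Order of the first pushes.} Suppose that $t_i$ exists, where $i\le6$. At time $t_i$, Lemma \ref{lem:drift} gives $y_{k,i}\le\tau$. Lemma \ref{lem:compare}(a) gives
\[
y_{k,i+1}+\sigma_{k-1}+M\tau\ \ge\ \ell_{k,i+1}\ \ge\ \ell_{k,i}+\frac1{3N}\ \ge\ \sigma_{k-1}+\frac1{3N}.
\]
By \eqref{eq:numbers},
\begin{equation}\label{eq:next}
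y_{k,i+1}^{t_i}\ge\frac1{4N}>\tau .
\end{equation}
By Lemma \ref{lem:drift}, $t_{i+1}$ exists and is smaller than $t_i$. Hence
\[
t'\le t_7<t_6<\dots<t_1\le t'',
\]
and the run has at least seven steps. From now on, let $k<d$ and $i\in\{6,3\}$.

\paragraph{Stage $k+1$ is erased.} The good $(k,i+1)$ is one of the three \emph{signal goods} $(k,1)$, $(k,4)$ and $(k,7)$. By \eqref{eq:next}, $\sigma_k\ge25$ at time $t_i$. By Lemma \ref{lem:compare}(b), all of stage $k+1$ is zero at time $t_i+1$.

\paragraph{The signal is turned off.} At time $t_5$, \eqref{eq:next} gives $\ell_{k,7}\ge My_{k,6}\ge25$. So $y_{k,7}=0$ at time $t_5+1$. The goods $(k,1)$ and $(k,4)$ are not pushed in $[t',t_5]$.

At time $t_2$, \eqref{eq:next} gives $\ell_{k,4}\ge My_{k,3}\ge25$. At the same time, Lemma \ref{lem:compare}(a) with $w=(k,6)$ gives $y_{k,6}\ge1/(3N)$, and thus $\ell_{k,7}\ge25$. So $y_{k,4}=y_{k,7}=0$ at time $t_2+1$. The good $(k,1)$ is not pushed in $[t',t_2]$.

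In both cases, each signal good either is zero at time $t_{i-1}+1$ or is not pushed in $[t',t_{i-1}]$.

\paragraph{Stage $k+1$ is rebuilt.} Let $q$ be the first step after $t_{i-1}$ that pushes a signal good of stage $k$. It exists, and $q\le t_{i-2}$, because $(k,i-2)$ is a signal good. By Lemma \ref{lem:drift}, all three signal goods are at most $\tau$ at time $q$, so $\sigma_k\le3M\tau$. Lemma \ref{lem:compare}(a), applied to step $q$ and $w=(k+1,1)$, gives
\[
y_{k+1,1}^q\ge\frac1{3N}-3M\tau>\tau .
\]
Stage $k+1$ was zero at time $t_i+1$. By Lemma \ref{lem:drift}, some step in $[t_i+1,q)$ pushes $(k+1,1)$. So the open interval $(t_i,t_{i-2})$ contains a run of stage $k+1$.

\paragraph{Counting the steps.} The intervals $(t_6,t_4)$ and $(t_3,t_1)$ are disjoint. By downward induction on $k$, every run of stage $k$ has at least $7\cdot2^{d-k}$ steps. If a step $t<T$ pushed good $1$, then $[0,t]$ would be a run of stage $1$ with at most $2^d<7\cdot2^{d-1}$ steps. So good $1$ is never pushed, and Lemma \ref{lem:drift} gives $y_1^t\le\tau$ for all $t\le T$. \qed

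\section{General supplies}

On $\cP$, the objective of the market in \S\ref{sec:general} is
\begin{equation}\label{eq:f1}
f=-\frac\Lambda4H(y,1)-\frac1{10}\log(1+\pi_m).
\end{equation}
Let $D_j$ be the negative of the partial derivative of this expression with respect to $\pi_j$. By Lemma \ref{lem:H},
\[
D_v=\frac{\rho_v+b_v}4\le1\quad(v\in[N]),\qquad D_m=\frac1{10(1+\pi_m)}\in\Big[\frac1{20},\frac1{10}\Big].
\]

\subsection{Proof of Lemma \ref{lem:general}}

Write $\gamma=\gamma_t$, and evaluate $D$ and $\rho$ at time $t$. Multiply the $j$-th coordinate of \eqref{eq:pg} by $s_j$. For some $\theta\in\RR$ we obtain
\begin{equation}\label{eq:update1}
\pi_j^{t+1}=\big(z_j+s_j^2(\gamma D_j-\theta)\big)_+,\qquad z_j=\pi_j^t+\beta_t(\pi_j^t-\pi_j^{t-1})\in[-1,2].
\end{equation}
Since $\pi_j^{t+1}\le1$,
\begin{equation}\label{eq:cap}
s_j^2(\gamma D_j-\theta)\le2\qquad\text{for all } j\in[m].
\end{equation}

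Suppose that the step pushes $v$. Then $\pi_v^{t+1}>0$ and $\pi_v^{t+1}-z_v>\omega\Lambda^{1-v}\ge100\Lambda^{-N}$. By \eqref{eq:update1}, and by \eqref{eq:cap} with $j=m$,
\[
100\Lambda^{-N}<s_v^2(\gamma D_v-\theta)=\gamma s_v^2(D_v-D_m)+s_v^2(\gamma D_m-\theta)\le\gamma s_v^2+2\Lambda^{-2N}.
\]
Hence $\gamma s_v^2\ge\Lambda^{-N}$, and $\gamma s_j^2\ge\Lambda^N\ge\Lambda$ for all $j>v$. Put $\lambda=\theta/\gamma$. The first inequality of the last display and \eqref{eq:cap} give
\begin{equation}\label{eq:lambda}
D_j-\frac2\Lambda\le\lambda<D_v\qquad\text{for } v<j\le m .
\end{equation}

With $j=m$, \eqref{eq:lambda} gives $\rho_v\ge1/5-8/\Lambda-\varepsilon/20\ge1/10$, which is (P1). With $j=w\le N$, it gives $\rho_w\le\rho_v+\varepsilon/20+8/\Lambda\le\rho_v+\varepsilon$, which is (P2). Finally, let $w>v$ and $\rho_w\le1/10$. Then
\[
D_w-\lambda\le\frac1{40}+\frac\varepsilon{80}-\frac1{20}+\frac2\Lambda\le-\frac1{50}.
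\]
So $z_w+\gamma s_w^2(D_w-\lambda)\le2-\Lambda/50<0$, and $\pi_w^{t+1}=0$. This is (P3). \qed

\subsection{Proof of Theorem \ref{thm:general}}

The bit lengths are $O(N^2\log\Lambda)=O(d^3)$.

\paragraph{The iterates.} At uniform prices, $\pi_v\le s_v/s_m\le\Lambda^{-N}$ for $v\in[N]$. Hence $y_v^0\le1/\Lambda\le\omega$. By Lemma \ref{lem:general} and Theorem \ref{thm:rule}, $\pi_1^t=y_1^t\le\tau<0.01$ for all $t\le2^d$.

\paragraph{The objective gap.} On $\cP$ we have $\ell_1=\pi_1$ and $\ell_v\le\Lambda^{v-1}$. Using $\log(1+z)\le\sqrt z$, we get, for $t\le2^d$,
\[
f(p^t)\ge-\tau-\frac12\sum_{v\ge2}\Lambda^{(1-v)/2}-\frac{\log2}{10}\ge-0.001-\frac{\log2}{10}.
\]
At the vertex $\pi_1=1$, the first buyer contributes at most $-(\log2)/4$ to $f$, and every other buyer contributes at most $0$. Hence $f(p^t)-f^*\ge0.15\log2-0.001>0.1$.

\paragraph{The equilibrium.} At a minimizer of \eqref{eq:f1}, every good with positive revenue maximizes $D_j$. We have $D_1\ge g_1/8>1/8>D_m$, so $\pi_m^*=0$. If $2\le v\le N$ and $\pi_v^*>0$, then $D_v>1/8$. This gives $\rho_v\ge0.4$, and thus $y_v^*\le4$. Therefore $\pi_1^*\ge1-4\sum_{v\ge2}\Lambda^{1-v}\ge0.99$. \qed

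\section{Unit supplies}

On $\cP$, the objective of the market in \S\ref{sec:unit} is
\begin{equation}\label{eq:f2}
f=-\eta H(y,\kappa)-\frac14\log(1-4\eta L),\qquad\kappa=41-40p_+ .
\end{equation}
Put $\chi=1/(1-4\eta L)$. Since $0\le4\eta L\le4/\Gamma$, we have $\chi\in[1,1+8/\Gamma]$ and
\begin{equation}\label{eq:sandwich}
L-H\le f/\eta\le2L-H,\qquad H\ge0 .
\end{equation}
Let $\eta D_j$ be the negative of the partial derivative of \eqref{eq:f2} with respect to $p_j$. Put $\delta_v=(\Gamma/\Lambda)^v$ for $0\le v\le N$. By Lemma \ref{lem:H},
\begin{equation}\label{eq:D2}
D_+\in\Big[-\frac{160}\Lambda,0\Big],\qquad D_-=-\chi,\qquad D_v=\delta_v\Big(\rho_v-\frac12+\xi_v\Big)\quad(v\in[N]),
\end{equation}
where $\xi_v=b_v-(\chi-1)/2$ satisfies $|\xi_v|\le\varepsilon/20$. In particular, $|D_\pm|\le2\delta_0$, $|D_v|\le2\delta_v$ and $1/2\le D_+-D_-\le2$. In this section we write $\gamma=\eta\gamma_t$. A PG step then takes the form
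\begin{equation}\label{eq:update2}
p_j^{t+1}=(p_j^t+\gamma D_j-\theta)_+ .
\end{equation}

\subsection{Proof of Lemma \ref{lem:reset}}

Initially $p_+=p_-$. By \eqref{eq:update2}, each step before $t_0$ increases $|p_+-p_-|$ by at most $2\gamma\le2/\Lambda$. So for $t\le t_0$ we have $|p^t_+-p^t_-|\le2^{d+1}/\Lambda\le0.01$, and therefore $p_+^t\le0.505$.

Let $t_0<2^d$. At time $t_0$ we have $\kappa\ge20$. Hence $\rho_v\le1/10$ and $D_v\le-\delta_1/3$ for all $v\in[N]$. Since $p_+^{t_0+1}\le1$, we have $\theta\ge\gamma D_+-1\ge-\gamma-1$. As $\gamma\ge1/\Lambda$,
\[
p_v^{t_0}+\gamma D_v-\theta\le2-\gamma\Big(\frac{\Gamma}{3\Lambda}-1\Big)<0 .
\]
Thus $y^{t_0+1}=0$. At that point $L=p_-\le1$, and \eqref{eq:sandwich} gives $f\le2\eta$. \qed

\subsection{Proof of Lemma \ref{lem:unit}}

\paragraph{The sublevel set.} Put $K=\Lambda^{3N}$. Let $f(p)\le2\eta$, and suppose that $Y=\|y\|_\infty\ge1$. We have $\ell_v\le5MY$ and $\sum_v\Lambda^{-v}g_v\le1$, so $H\le\log(41+5MY)\le\sqrt{\Lambda Y}$. By \eqref{eq:sandwich},
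\[
\tfrac12\Lambda^{-N}Y\le L\le2+H\le2\sqrt{\Lambda Y}.
\]
Hence $Y\le16\Lambda^{2N+1}\le K$. It follows that, on the whole sublevel set,
\begin{equation}\label{eq:tail}
\sum_{w=v+1}^Np_w\le2K\Gamma^{-v-1}\le\omega\Gamma^{-v}\qquad\text{for } 0\le v\le N .
\end{equation}
The case $v=0$ gives $p_++p_-\ge1-\omega\ge0.999$.

\paragraph{The priority rule.} Suppose that a step between two points of the sublevel set pushes $v$. Then
\begin{equation}\label{eq:gain}
\gamma D_v-\theta=p_v^{t+1}-p_v^t>\omega\Gamma^{-v}.
\end{equation}
In particular, $\gamma>0$. By \eqref{eq:tail}, the goods $w>v$ together lose at most $\omega\Gamma^{-v}$. The prices sum to $1$, so the price of some $j\in\{+,-,1,\dots,v-1\}$ falls. For this good, $\theta>\gamma D_j$. Therefore
\begin{equation}\label{eq:theta}
-2\gamma\delta_{v-1}<\theta<\gamma D_v\le2\gamma\delta_v .
\end{equation}
Since $2\delta_{v-1}/\delta_v=2\Lambda/\Gamma\le\varepsilon/20$, \eqref{eq:D2} and \eqref{eq:theta} give $\rho_v\ge1/2-\varepsilon/10$. This implies (P1).

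By \eqref{eq:gain} and \eqref{eq:theta}, $\gamma\delta_v\Gamma^v\ge\omega/4$. Let $w>v$, and put $A_w=\gamma\delta_w\Gamma^w$. Then $A_w\ge\omega\Gamma^2/(4\Lambda)\ge K\Lambda$. Also, $|\theta|\le2\gamma\delta_v\le\gamma\delta_w\varepsilon/20$. Multiplying \eqref{eq:update2} by $\Gamma^w$ gives
\[
y_w^{t+1}=\Big(y_w^t+A_w\big(\rho_w-\tfrac12+\xi'_w\big)\Big)_+,\qquad|\xi'_w|\le\frac\varepsilon{10}.
\]
Since $y_w^{t+1}\le K$, we get $\rho_w\le1/2+\varepsilon/10+1/\Lambda\le\rho_v+\varepsilon$, which is (P2). If $\rho_w\le1/10$, then the expression in the outer parentheses is at most $K-A_w/3<0$. This is (P3). \qed

\subsection{Proof of Theorem \ref{thm:unit} and Corollary \ref{cor:rate}}

The bit lengths are $O(N\log\Gamma)=O(d^3)$.

\paragraph{The iterates.} If $t_0<2^d$, then Lemma \ref{lem:reset} and descent give $f(p^t)\le2\eta$ for all $t>t_0$. By Lemma \ref{lem:unit}, every step after $t_0$ obeys the priority rule. We apply Theorem \ref{thm:rule} to the sequence that starts at $y^{t_0+1}=0$. Together with Lemma \ref{lem:reset}, this shows that, whatever the value of $t_0$,
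\begin{equation}\label{eq:either}
p_+^t\le0.505\quad\text{or}\quad y_1^t\le\tau\qquad\text{for every } t\le2^d .
\end{equation}

\paragraph{The equilibrium.} The vertex $p_+=1$ has objective value $0$, so $f^*\le0$ and Lemma \ref{lem:unit} applies to $p^*$. Every good with $p_j^*>0$ maximizes $D_j$. Since $D_-<D_+$, we have $p_-^*=0$ and $p_+^*\ge0.999$. Hence $\kappa\le1.04$ and $D_1\le D_+\le0$. By \eqref{eq:D2}, $\rho_1\le0.51$, so $y_1^*\ge1/0.51-1.04\ge0.9$. With \eqref{eq:either}, this gives $p_j^t\le0.51\,p_j^*$ for $j=+$ or for $j=1$.

\paragraph{The objective gap.} On $\cP$, both $L$ and $H$ lie in $[0,\Gamma^N]$. By \eqref{eq:sandwich}, $f(p^0)-f^*\le3/\Gamma\le1$. Now fix $t\le2^d$. There are three cases.
\begin{itemize}
\item If $f(p^t)>2\eta$, the gap exceeds $2\eta$, because $f^*\le0$.
\item If $p_-^t\ge0.001$, move $0.001$ from $p_-$ to $p_+$. Since $D_+-D_-\ge1/2$ on $\cP$, this lowers $f$ by at least $\eta/2000$.
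\item Otherwise, Lemma \ref{lem:unit} gives $p_+^t\ge0.998$, and \eqref{eq:either} gives $y_1^t\le\tau$. Move $0.1/\Gamma$ from $p_+$ to $p_1$. Along this segment $\kappa+y_1\le1.25$, so $\rho_1\ge0.8$ and $D_1-D_+\ge\delta_1/4$. This lowers $f$ by at least $\eta/(40\Lambda)$.
\end{itemize}
In every case, $f(p^t)-f^*\ge\eta/(40\Lambda)$. This proves the theorem.

Under the hypothesis of the corollary, we obtain $e^{-\nu2^d}\ge(1-\nu)^{2^d}\ge\eta/(40\Lambda)$. Hence $\nu\le2^{-d}\log(40\Lambda/\eta)=O(d^3\,2^{-d})$. \qed

\end{document}
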